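# Polynomial-Time Learning of Heuristic Functions for Greedy Best-First and A\* Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy best-first search (GBFS) and A\* search (A\*) are often run with heuristic functions learned from data. Sample complexity bounds tell us when such a heuristic generalizes, but not how to find one that keeps the search small. We give a learning algorithm that competes with the best heuristic in a class, admissible or not. It applies to max-plus combinations of $p$ instance-dependent features, which include per-vertex tables and maxima of pattern databases. Suppose that some heuristic in the class finds the target path of every instance by expanding at most $T$ distinct vertices. From $\mathrm{O}((p+\lg\frac1\delta)/\epsilon)$ solved instances, we learn one that finds the target path by expanding at most $(T+1)^2/4$ distinct vertices on all but an $\epsilon$ fraction of instances. The running time is polynomial for polynomially bounded integer data, and the graphs may be exponentially large. The sample size is optimal, and improving even the constant $1/4$ is NP-hard. For weights written in binary and explicit graphs, the problem is equivalent to solving mean-payoff games. The algorithm rests on a closure property: if A\* returns the same path under two heuristics, then it returns that path under their pointwise maximum and expands no new vertex.

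## 1 Introduction

GBFS [10] and A\* [15] look for a path from a start $s$ to a goal $t$ in a graph that may be far too large to read. A heuristic function decides which vertex they expand next, and its quality determines whether the search is practical. When similar instances are solved repeatedly, one would like to learn this function from past instances.

Sakaue and Oki [24] began the statistical study of this task. For heuristics given by one value per vertex of a fixed $n$-vertex set, they proved that polynomially many samples make the empirical performance of every heuristic close to its expected performance. Their result leaves the choice of a heuristic to an unspecified optimizer. That choice is difficult, since the number of expansions is a discontinuous function of the heuristic values. In practice one minimizes a surrogate, such as the error in predicting distances or the number of misranked pairs. Surrogates can be far from the real objective, as Example 1 shows.

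This leads to the question we study: *can we efficiently learn a heuristic whose search effort is provably comparable to that of the best heuristic?*

### 1.1 Our contribution

We consider a distribution over instances, each with a target path. The path may be the unique optimal one, which the learner can compute itself on an explicit graph, or it may come from the log of an existing solver. The *overhead* of a search is the number of distinct vertices it expands off the returned path. Heuristics are max-plus combinations of $p$ features, and the model of [24] is a special case with $p=n$.

1. Section 3.1 characterizes the heuristics under which A\* or GBFS returns a given path. This set is closed under pointwise maximum, with no admissibility or consistency assumption.
2. Sections 3.2 and 3.3 give the learning algorithm. If some heuristic has overhead at most $b$, we learn one with overhead at most $kb$, where $k$ is the number of edges of the target path. It takes $\mathrm{O}((p+\lg\frac1\delta)/\epsilon)$ samples. Instances need not share a vertex set or a goal.
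3. Section 4 shows that guaranteeing overhead $(k-2)b-2$ is NP-hard and that the sample size is optimal. It also shows that no comparable guarantee is possible without target paths, with linear features, without reopening, or for the average overhead.
4. Section 5 shows that, on explicit graphs, removing the pseudo-polynomial dependence on the edge weights is equivalent to solving mean-payoff games.

A search that expands $T=k+b$ distinct vertices is thus matched by one that expands at most $k(b+1)\le (T+1)^2/4$. Taking $k=b$ in the hardness result shows that the constant $1/4$ is the best possible in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.

### 1.2 Related work

**Data-driven algorithm design.** In the framework of [14, 3], Sakaue and Oki [24] bounded the pseudo-dimension by $\mathrm{O}(n\lg n)$ for GBFS and by $\mathrm{O}(n\lg(n\ell))$ for A\* with integer weights at most $\ell$. They named the fixed vertex set and the absence of instance-dependent features as limitations. Futuhi and Sturtevant [12] gave bounds for pattern databases and neural networks. These uniform convergence results need no realizability assumption, whereas ours does. They do not provide an optimizer for the search effort.

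**Learning to rank for search.** Xu, Fern, and Yoon [26] studied linear rankers for beam search. They proved hardness of finding a ranker consistent with target paths, and convergence of perceptron updates under margin assumptions. Chrestien et al. [7] characterized the heuristics with zero overhead by pairwise inequalities, which corresponds to our case $b=0$. For $b>0$, the learner must also discover which wrong vertices to tolerate, and the constraints become disjunctive. Orseau, Hutter, and Lelis [22] minimize a convex upper bound on the effort of a policy-guided tree search. We know of no earlier efficient learner for A\* or GBFS that competes with the actual effort of an arbitrary imperfect heuristic in its class.

**Techniques.** Minimax conditions for the expansion of a vertex go back to Dechter and Pearl [8]. For GBFS they appear as high-water marks, benches, and craters [25, 16]. Our description of the expanded set is a version of these conditions. We add a criterion for the returned path and derive the closure property from it. Lowering variables to solve max-closed constraints is a classical method [17], also used for mean-payoff games [6]. Our sample bound combines Lindström's equal-union argument [18] with the stable compression argument of Bousquet et al. [5].

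## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Inequalities and maxima of vectors are taken coordinatewise.

### 2.1 Background on complexity

Sections 4 and 5 use the following known results.

- **Label cover** [2, 23]. The input is a simple bipartite graph with sides $U$ and $W$, and a map $\pi_{uy}:\mathbb Z_q\to\mathbb Z_q$ for each edge $uy$. A labeling $L$ satisfies $uy$ if $\pi_{uy}(L(u))=L(y)$. For every $\eta>0$ there is a $q\geq2$ for which it is NP-hard to decide whether some labeling satisfies all edges or every labeling satisfies less than an $\eta$ fraction.
- **Betweenness** [20]. Given triples $(u,v,u')$ of distinct elements, it is NP-hard to decide whether some linear order puts $v$ between $u$ and $u'$ in every triple.
- **Monotone satisfying assignment** [9]. For every $\gamma>0$, it is NP-hard to approximate within $2^{(\lg M)^{1-\gamma}}$ the least number of true variables that satisfy a monotone formula of size $M$.
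- **Max-atoms** [4, 19, 1]. A max-atom is an inequality $y_v\le\max\{y_u,y_{u'}\}+c$, where $c$ is an integer in binary and $u=u'$ is allowed. Deciding whether a system of max-atoms has an integer solution is polynomial-time equivalent to solving mean-payoff games.

### 2.2 Problem formulation

**Path-finding instances.** An instance $x=(V,E,w,s,t)$ is a finite simple directed graph with weights in $\{0,\dots,\ell\}$, in which $t\ne s$ is reachable from $s$. As in [24], a fixed total order on $V$ breaks ties. We access the graph by listing the children of a vertex, of which there are at most $d$. Unless stated otherwise, walks start at $s$. The weight of a walk $Q$ is $w(Q)$. If $Q$ ends at $u$ and $(u,c)\in E$, we say that $Q$ *offers* $c$ the weight $w(Q)+w(u,c)$.

**Algorithm description.** A heuristic is a map $\rho:V\to\mathbb R\cup\{-\infty\}$. A walk $Q$ ending at $v$ has the *key*
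$$\kappa(Q)=(w(Q)+\rho(v),\,v),$$
and keys are compared lexicographically.

A\* stores one walk at each generated vertex $v$. We write $g_v$ for its weight, with $g_v=\infty$ before $v$ is generated. Initially $s$ stores the trivial walk and is the only member of $\mathtt{OPEN}$. Each iteration *selects* the walk $Q$ of least key among those stored in $\mathtt{OPEN}$. If $Q$ ends at $t$, it is returned. Otherwise its end is *expanded* and moved to $\mathtt{CLOSED}$. Each child $c$ that is offered a weight below $g_c$ then stores $Qc$ and is put in $\mathtt{OPEN}$, even if it was closed. The last provision is called *reopening*.

The proper prefixes of a stored walk have been selected earlier, in order of length. Stored walks are simple and none is stored twice, so the search terminates. Appendix A shows that the parent-pointer implementation in [24] returns the same path. GBFS is the special case in which all weights are set to zero and $\rho(t)=-\infty$. Our upper bounds therefore need to be proved only for A\*.

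**Performance measure.** A\* *solves $(x,P)$ with overhead $b$* if it returns $P$ and expands at most $b$ distinct vertices outside $P$. Distinct expansions determine the memory use and, with caching, the number of successor queries. GBFS never expands a vertex twice. If A\* expands $T$ distinct vertices, it expands each at most $T\ell+1$ times, since $g_v$ decreases every time.

**Heuristic functions.** Fix features $\phi_1,\dots,\phi_p$ with $\phi_i(x,v)\in\{-\ell,\dots,\ell\}\cup\{-\infty\}$. For $\theta\in\mathbb R^p$, define the *max-plus heuristic*
$$\rho_\theta(v)=\max_{i\in[p]}\{\theta_i+\phi_i(x,v)\}.$$
On a common vertex set of size $n$, let $\phi_u(x,v)$ be $0$ if $u=v$ and $-\infty$ otherwise. This gives all *tables* $\rho\in\mathbb R^n$, the model of [24]. In the same way we obtain a base heuristic plus a learned table over abstract states, and the maximum of several such heuristics.

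**Learning problem.** An *example* $(x,P,b)$ consists of an instance, a simple $s$–$t$ path, and an integer budget $b\ge0$. The budget may be a constant or vary between examples. Examples are drawn independently from an unknown distribution $\mathcal D$.

**Assumption 1.** There is $\theta^*\in\mathbb R^p$ such that, for almost every $(x,P,b)\sim\mathcal D$, A\* with $\rho_{\theta^*}$ solves $(x,P)$ with overhead $b$.

The learner is not told which vertices $\rho_{\theta^*}$ expands. No margin or admissibility is assumed. The next example shows that this benchmark can be much stronger than the usual learning targets.

**Example 1.** Join $s$ by unit edges to a vertex $a$ and to every vertex of a large set $Z$. Let $w(a,t)=\omega$ and $w(z,t)=\omega+1$ for $z\in Z$, where $\omega$ is uniform on $\{1,9\}$. Fix $\rho(t)=0$. A table admissible on both instances has $\rho(z)\le2$, and the expected distance from $z$ to $t$ is $6$. With either choice, A\* expands all of $Z$ when $\omega=9$. The table with $\rho(a)=0$ and $\rho(z)=20$ always finds the optimal path with zero overhead.

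## 3 Upper bounds

### 3.1 The path returned by A\*

Fix an instance and a simple $s$–$t$ path $P=v_0,\dots,v_k$. Let $P_j=v_0,\dots,v_j$.

**Definition 1.** For $j\in[k]$, the *basin* $B_j(\rho)$ consists of the walks $Q$ such that every prefix of $Q$, including $Q$ itself, is a prefix of $P_{j-1}$ or has key less than $\kappa(P_j)$. We write $R_j(\rho)$ for the set of their ends. A walk is a *$j$-spoiler* if at least one of the following holds:

- it ends at $t$;
- it offers $v_j$ a weight less than $w(P_j)$;
- it offers some $v_m$ with $m>j$ a weight at most $w(P_m)$.

Whether a walk is a $j$-spoiler does not depend on $\rho$.

**Theorem 1.** A\* with $\rho$ returns $P$ if and only if, for every $j\in[k]$, the basin $B_j(\rho)$ contains no $j$-spoiler. In that case, the set of expanded vertices is $\bigcup_{j}R_j(\rho)$.

*Proof.* **Necessity.** Suppose that $P$ is returned, and consider the moment at which $P_j$ is selected. We claim that the end of every $Q\in B_j$ has already been expanded with a $g$-value at most $w(Q)$.

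This is clear for prefixes of $P_{j-1}$. Any other $Q\in B_j$ has the form $Q'c$ with $Q'\in B_j$ and $\kappa(Q)<\kappa(P_j)$. By induction on the length, $g_c\le w(Q)$. The walk stored at $c$ thus has key less than $\kappa(P_j)$, so $c$ is not in $\mathtt{OPEN}$. Hence $c$ is closed and was expanded with its current $g$-value. This proves the claim.

At this moment $t$ has not been expanded and $g_{v_j}=w(P_j)$. Also, $g_{v_m}>w(P_m)$ for $m>j$, because $P_m$ is stored later. By the claim, $B_j$ contains no $j$-spoiler, and all of $R_j$ is expanded.

**Sufficiency.** Suppose that no $B_j$ contains a $j$-spoiler. Call an iteration *on track* if, at its start, the shortest unselected prefix of $P$ is stored in $\mathtt{OPEN}$. We first note the following fact.

> (∗) Suppose that all iterations up to and including the selection of $Q$ are on track, and that $P_j$ is still unselected afterwards. Let $P_a$ be the longest common prefix of $Q$ and $P$, so that $a<j$. If $i$ maximizes $\kappa(P_i)$ over $a<i\le j$, then $Q\in B_i$.

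Indeed, $P_a$ is a prefix of $P_{i-1}$. Each longer prefix of $Q$ was selected after $P_a$, in preference to one of $P_{a+1},\dots,P_j$. Its key is therefore less than $\kappa(P_i)$.

The first iteration is on track. Suppose that the first $\tau$ iterations are on track and have not selected $P$. Let $P_j$ be the shortest prefix that remains unselected. By (∗), every walk selected so far lies in some $B_i$ with $i\le j$. Thus none of them ends at $t$ or offers $v_j$ a weight below $w(P_j)$. Every walk selected before $P_{j-1}$ lies in some $B_i$ with $i\le j-1$, so it can offer $v_j$ only a weight above $w(P_j)$.

It follows that $P_j$ was stored when $P_{j-1}$ was selected and has not been replaced. Iteration $\tau+1$ therefore takes place and is on track. Since the search terminates, it returns $P$. By (∗) with $j=k$, every expanded vertex lies in some $R_i$. ∎

The point of the characterization is that each basin has a single threshold, which depends on one heuristic value.

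**Lemma 1.** If $\rho\ge\rho'$ and $\rho(v_j)=\rho'(v_j)$, then $B_j(\rho)\subseteq B_j(\rho')$.

*Proof.* Passing from $\rho'$ to $\rho$ keeps $\kappa(P_j)$ fixed and decreases no key. ∎

**Corollary 1.** If A\* returns $P$ under both $\rho$ and $\rho'$, then it returns $P$ under $\max\{\rho,\rho'\}$. Every vertex it then expands is expanded under $\rho$ or under $\rho'$.

*Proof.* For each $j$, the maximum agrees at $v_j$ with one of the two heuristics. By Lemma 1, its $j$th basin is contained in $B_j(\rho)$ or in $B_j(\rho')$. Apply Theorem 1. ∎

### 3.2 The learning algorithm

Taking a maximum may increase the total overhead. It does preserve a bound on the size of each basin, so we impose the budget on each basin separately.

**Definition 2.** A vector $\theta$ *fits* $(x,P,b)$ *at $j$* if $B_j(\rho_\theta)$ contains no $j$-spoiler and $|R_j(\rho_\theta)\setminus P|\le b$. It *fits* the example if this holds for all $j\in[k]$.

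Theorem 1 gives
$$\text{solved with overhead } b\ \Longrightarrow\ \text{fits}\ \Longrightarrow\ \text{solved with overhead } kb. \tag{1}$$
Since $\rho_{\max\{\theta,\theta'\}}=\max\{\rho_\theta,\rho_{\theta'}\}$, Lemma 1 shows that the vectors fitting an example are closed under maximum. They are also closed under adding one constant to all coordinates.

**Lemma 2.** Whether $\theta$ fits $(x,P,b)$ at $j$ can be tested with $\mathrm{poly}(k,b,d,p)$ operations. The answer depends on $\theta$ only through the signs of $\theta_i-\theta_{i'}-c$ for $i,i'\in[p]$ and integers $|c|\le(2k+b+3)\ell$.

*Proof.* Run Dijkstra's algorithm from the sources $v_a$, $a<j$, with initial labels $w(P_a)$. Relax an edge only if the resulting key is less than $\kappa(P_j)$. An extension that passes this test still passes it if the walk being extended is replaced by a lighter one with the same end. The algorithm therefore finds $R_j$ and the least weight of a walk in $B_j$ to each of its vertices.

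Reject as soon as $b+1$ vertices outside $P$ are settled. If this never happens, check the lightest walks for spoilers. This suffices because a lighter walk with the same end as a spoiler is also a spoiler.

At most $k+b+2$ vertices are settled, so all labels are at most $(2k+b+1)\ell$. Two finite features differ by at most $2\ell$. Hence the stated signs determine every key comparison. ∎

For a sample $S$, let $\Lambda$ be the largest value of $(2k+b+3)\ell$ over its examples. Let $F(S)$ be the set of vectors in $(\frac1p\mathbb Z)^p$ that are at most $0$ and fit every example in $S$.

> **Algorithm 1** (learning a max-plus heuristic from $S$)
>
> 1. Set $\theta\gets0$.
> 2. While $\theta$ fails to fit some $(x,P,b)\in S$ at some $j$, choose $i$ maximizing $\theta_i+\phi_i(x,v_j)$ and set $\theta_i\gets\theta_i-1/p$.
> 3. Return $\theta$.

**Lemma 3.** If some real vector fits all of $S$, then $F(S)$ has a greatest element $\theta(S)$. Algorithm 1 returns it after at most $p^3(\Lambda+1)$ updates.

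*Proof.* Take a fitting vector. Replace the fractional part of each coordinate by $r/p$, where $r$ is the number of distinct smaller fractional parts. This preserves the sign of $\theta_i-\theta_{i'}-c$ for every integer $c$. After subtracting a large integer from all coordinates, we obtain an element of $F(S)$.

Fix any $\theta'\in F(S)$. We show that $\theta\ge\theta'$ holds throughout. An update of coordinate $i$ can break this only if $\theta_i=\theta'_i$. In that case,
$$\rho_\theta(v_j)=\theta'_i+\phi_i(x,v_j)\le\rho_{\theta'}(v_j)\le\rho_\theta(v_j).$$
Lemma 1 then gives $B_j(\rho_\theta)\subseteq B_j(\rho_{\theta'})$. So $\theta$ fits the example at $j$, and no such update is made. The algorithm therefore stops, and its output is the greatest element of $F(S)$.

The largest coordinate of $\theta(S)$ is $0$, since otherwise we could raise all coordinates. Suppose that two consecutive coordinates in sorted order differ by more than $\Lambda+1$. Adding $1$ to every coordinate below this gap preserves all the signs in Lemma 2, which contradicts maximality. Every coordinate is thus at least $-p(\Lambda+1)$, and the bound on the number of updates follows. ∎

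### 3.3 Sample complexity

Although Algorithm 1 may use every example, $p$ of them determine its output.

**Lemma 4.** If $F(S)\neq\emptyset$, there is $S'\subseteq S$ with $|S'|\le p$ such that $\theta(S'')=\theta(S)$ whenever $S'\subseteq S''\subseteq S$.

*Proof.* Put $\theta=\theta(S)$, and take a minimal $S'\subseteq S$ with $\theta(S')=\theta$. For $S'\subseteq S''\subseteq S$ we have $\theta(S)\le\theta(S'')\le\theta(S')$, so it remains to bound $|S'|$.

For $e\in S'$, let $\theta^e=\theta(S'\setminus\{e\})$. Then $\theta^e\ge\theta$ and $\theta^e\ne\theta$. Let $\mu_e\ge1/p$ be the largest coordinate of $\theta^e-\theta$, and let $A_e\subseteq[p]$ be the set on which it is attained. Since all vectors lie on the grid,
$$\theta+\tfrac1p\mathbf 1_{A_e}=\max\left\{\theta,\ \theta^e-\left(\mu_e-\tfrac1p\right)\mathbf 1\right\}\in F(S'\setminus\{e\}). \tag{2}$$

If $|S'|>p$, there is a nontrivial relation $\sum_e\alpha_e\mathbf 1_{A_e}=0$. Let $I=\{e:\alpha_e>0\}$ and $J=\{e:\alpha_e<0\}$. The indicator vectors are nonnegative and nonzero, so $I$ and $J$ are nonempty and
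$$A:=\bigcup_{e\in I}A_e=\bigcup_{e\in J}A_e\ne\emptyset.$$
The vector $\theta+\frac1p\mathbf 1_A$ is the maximum of the vectors (2) over $I$. Hence it is at most $0$ and fits $S'\setminus I$. Likewise it fits $S'\setminus J$. As $I$ and $J$ are disjoint, it belongs to $F(S')$, contradicting $\theta(S')=\theta$. ∎

We can now prove the main result.

**Theorem 2.** Suppose that Assumption 1 holds, and let $N\ge\frac2\epsilon\left(p\ln4+\ln\frac1\delta\right)$ be a multiple of $2p$. On $S\sim\mathcal D^N$, Algorithm 1 runs in time polynomial in $N,p,d,\ell$, and the largest $k$ and $b$ in $S$. With probability at least $1-\delta$, its output $\theta$ satisfies
$$\Pr_{(x,P,b)\sim\mathcal D}\left[\text{the search with }\rho_\theta\text{ solves }(x,P)\text{ with overhead }kb\right]\ge1-\epsilon,$$
where $k$ is the number of edges of $P$. This holds for both A\* and GBFS.

*Proof.* By (1), $\theta^*$ fits $S$ almost surely. Lemmas 2 and 3 give the running time.

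Call a vector *bad* if it fails to fit a random example with probability greater than $\epsilon$. Following [5], split $S$ into $2p$ blocks of equal size. For a set $I$ of $p$ blocks, let $S_I$ be their union. The vector $\theta(S_I)$ is independent of the other $N/2$ examples. The probability that it is bad and yet fits all of them is at most $e^{-\epsilon N/2}$.

By Lemma 4, $\theta(S)=\theta(S_I)$ for some $I$, and this vector fits all of $S$. Hence
$$\Pr[\theta(S)\text{ is bad}]\le\binom{2p}{p}e^{-\epsilon N/2}\le\delta.$$
The second implication in (1) completes the proof. ∎

In the setting of [24] with unique optimal paths, the learner needs neither paths nor budgets as input.

**Corollary 2.** Consider a distribution over instances on a common set of $n$ vertices, each with a unique optimal path. Let $b^*$ be the least $b$ for which some table makes A\* find the optimal path with overhead $b$ almost surely. From $N=\mathrm{O}((n+\lg\frac1\delta)/\epsilon)$ instances alone, we can compute a table in time $\mathrm{poly}(n,N,\ell)$. With probability at least $1-\delta$, it finds the optimal path with overhead $kb^*$ on at least a $1-\epsilon$ fraction of instances.

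*Proof.* The zero table shows that $b^*\le n$. Compute the optimal paths by Dijkstra's algorithm. Run Algorithm 1 with the common budgets $b=0,1,\dots$, abandoning a run when it exceeds the update bound of Lemma 3. The first completed run has $b\le b^*$.

For each fixed $b$, the proof of Theorem 2 bounds the probability that $F(S)\ne\emptyset$ and $\theta(S)$ is bad by $4^ne^{-\epsilon N/2}$. A union bound over $b\le n$ gives the result. ∎

## 4 Lower bounds

The lower bounds use instances on a common set of $n$ vertices. Unless stated otherwise, the weights are $1$, the heuristic is a table, and the results hold for both A\* and GBFS.

Write $u\prec v$ if $(\rho(u),u)<(\rho(v),v)$. In our unit-weight instances, all walks to a given vertex have the same length, which we call its depth. If $u\prec v\ne t$ and $u$ is no deeper than $v$, then $u$ has the smaller key under both algorithms. Call a table *greedy* if $t$ is first in $\prec$ and any two values differ by more than the largest depth. With a greedy table, both algorithms always select the $\prec$-first open vertex.

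We state hardness for explicit lists of instances. It transfers to learners that output a heuristic in the class. Take the uniform distribution on a list of $M$ instances and $\epsilon<1/M$. A successful learner must then do well on the whole list, which we can check. So a polynomial-time learner that bridges one of the gaps below implies $\mathrm{NP}=\mathrm{RP}$.

### 4.1 The factor $k$

**Theorem 3.** Fix $k\ge4$ and $b\ge2$. Given a list of instances, each having exactly one $s$–$t$ path, which has $k$ edges, it is NP-hard to distinguish the following cases:

- some table has overhead at most $b$ on every instance;
- every table has overhead at least $(k-2)b-1$ on some instance.

*Proof.* Put $m=k-2$ and take a label cover instance with $\eta=1/m$. Order $U$ arbitrarily. The vertices are $s$, $t$, the pairs in $U\times\mathbb Z_q$, and a set $Z$ partitioned into $Z_1,\dots,Z_m$, each of size $b-1$. We call $\{u\}\times\mathbb Z_q$ the block of $u$.

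A *conflict* is a tuple $((u_1,\alpha_1),\dots,(u_m,\alpha_m))$ in which $u_1<\dots<u_m$ have a common neighbor $y$ and the values $\pi_{u_iy}(\alpha_i)$ are pairwise distinct. For each conflict and each $z\in Z$, we build an instance. Put $c_0=s$, $c_i=(u_i,\alpha_i)$, and $c_i'=(u_i,\alpha_i+1)$. The instance consists of the path
$$s\to c_1\to\dots\to c_m\to z\to t$$
and, for each $i\in[m]$, an edge $c_{i-1}\to c'_i$ and edges from $c_i'$ to all of $Z_i\setminus\{z\}$. The list has polynomial size.

Suppose that $L$ satisfies all edges. Take a greedy table that orders $t$ first, then $Z$, and then the blocks in decreasing order of $u$. Order each block by
$$(u,L(u)+1)\prec(u,L(u)+2)\prec\dots\prec(u,L(u)).$$
After expanding $c_i$, the search never returns to the block of $u_i$. It therefore expands $c_i'$ only if $c_i'\prec c_i$, that is, only if $\alpha_i=L(u_i)$. In a conflict, this holds for at most one $i$, since it implies $\pi_{u_iy}(\alpha_i)=L(y)$. The overhead is at most $b$.

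Suppose instead that every labeling satisfies less than a $1/m$ fraction of the edges, and take any table. Let $(u,L(u))$ be the $\prec$-last vertex in the block of $u$. Some $y\in W$ receives at least $m$ distinct values $\pi_{uy}(L(u))$. Otherwise, giving each $y$ its most frequent value would satisfy at least a $1/(m-1)$ fraction.

We thus have a conflict with $\alpha_i=L(u_i)$ for all $i$. Choose $z$ to be last in $Z$. In the resulting instance, every $c_i'$ is expanded before $c_i$, and all of $Z\setminus\{z\}$ is expanded before $z$. The overhead is $m+m(b-1)-1=mb-1$. ∎

### 4.2 The number of samples

The remaining bounds use two gadgets that express order constraints. Reserve a vertex $o$ and a set $Z$. Each constraint gives one instance for every $z\in Z$.

- *"$v$ is not last among $v,u,u'$."* Use the paths $s\to o\to v\to z\to t$ and $s\to u\to u'$, with edges from $u'$ to all of $Z\setminus\{z\}$.
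- *"$v$ is not first among $v,u,u'$."* Use the paths $s\to u\to z\to t$ and $s\to u'\to z$ and the edge $s\to v$, with edges from $v$ to all of $Z\setminus\{z\}$.

The second gadget with $u=u'$ expresses $u\prec v$ and has only one $s$–$t$ path. Call a greedy table *regular* if its order begins with $t$, then $Z$, then $o$.

**Lemma 5.** A table that violates a constraint has overhead at least $|\{z'\in Z:z'\prec z\}|$ on the instance for $z$. A regular table that satisfies the constraint has overhead at most $1$ in the first gadget and $0$ in the second.

*Proof.* Under a violation, the parent of $Z\setminus\{z\}$ is expanded before $z$ is generated. All vertices of $Z$ have the same depth, so every $z'\prec z$ is expanded before $z$. Under a regular table that satisfies the constraint, a parent of $z$ is expanded before the parent of $Z\setminus\{z\}$. The search then selects $z$ and $t$ at once. The only possible expansion off the path is that of $u$ in the first gadget. ∎

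**Theorem 4.** Let $m\ge2$, $n=4m+3$, $\epsilon\le1/16$, and $\delta\le1/100$. Learning a table under Assumption 1 requires $\Omega((n+\lg\frac1\delta)/\epsilon)$ examples. This holds even if $k=3$, $b=0$, and the learner is allowed overhead $m-1$ and unlimited time.

*Proof.* Take $|Z|=2m$ and vertices $a_i^0,a_i^1$ for $i\in[m]$. For an unknown $\sigma\in\{0,1\}^m$, convert a labeled point $(i,\sigma_i)$ into the instance for $a_i^{\sigma_i}\prec a_i^{1-\sigma_i}$, with $z$ uniform in $Z$. By Lemma 5, Assumption 1 holds with $b=0$.

A table predicts $\sigma_i$ by the order of $a_i^0$ and $a_i^1$. If this prediction is wrong, the overhead is at least $m$ for half of the choices of $z$. A learner therefore learns the class $\{0,1\}^m$, of VC-dimension $m$, to error $2\epsilon$ under every distribution on $[m]$. This requires $\Omega((m+\lg\frac1\delta)/\epsilon)$ examples [11]. ∎

### 4.3 The assumptions

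Theorem 2 uses target paths, max-plus heuristics, reopening, and a budget for each example. The next theorem, proved in Appendix B, shows that none of these can simply be dropped.

**Theorem 5.** Fix $\gamma\in(0,1)$. In each of the following settings, it is NP-hard to decide whether some heuristic has overhead at most $4$ on all listed instances, or every heuristic has overhead at least $n^{1-\gamma}$ on one of them.

(a) No target path is specified. Each instance has at most two $s$–$t$ paths, and they are all optimal.

(b) Each instance has one $s$–$t$ path, and the heuristics are linear: $\rho(v)=\sum_i\theta_i\phi_i(v)$ with $\phi_i(v)\in\{0,\pm1\}$.

(c) Each instance has one $s$–$t$ path, the weights are integers of size $\mathrm{O}(n)$, and the algorithm is A\* without reopening.

Furthermore:

(d) It is NP-hard to approximate the least average overhead of a table within $2^{(\lg n)^{1-\gamma}}$, even if each instance has one $s$–$t$ path, with at most four edges.

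## 5 Toward large edge weights

The running time of Algorithm 1 is polynomial in $\ell$ rather than in $\lg\ell$. We now show what it takes to remove this dependence.

**Theorem 6.** Suppose that graphs are given explicitly, with weights and features in binary. Then $\theta(S)$ can be computed in polynomial time with an oracle for mean-payoff games. Conversely, a polynomial-time learner with the guarantee of Theorem 2, even for tables with $k=3$ and $b=1$, yields a randomized polynomial-time algorithm for mean-payoff games.

*Proof.* **Reduction to games.** Multiply all weights and features by $p$, so that $\theta$ ranges over integer vectors. By a *circuit* we mean a circuit on $\theta$ whose gates take a minimum, take a maximum, or add an integer. We also allow the constants $\pm\infty$, which can be eliminated by propagation.

Fix an example with $n$ vertices and an index $j$. If all features of $v_j$ equal $-\infty$, then $B_j$ does not depend on $\theta$ and we test it directly. Otherwise put $L=w(P_j)+\rho_\theta(v_j)$. Let $\rho'(u)=\rho_\theta(u)-1$ if $u$ precedes $v_j$ in the tie-breaking order, and $\rho'(u)=\rho_\theta(u)$ otherwise. A walk $Q$ ending at $u$ has key below $\kappa(P_j)$ exactly when $w(Q)+\rho'(u)<L$.

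For a vertex $y$ and a circuit $\xi$, set $H_0(y)=\xi$ and $H_0(u)=+\infty$ for $u\ne y$. Define
$$H_{i+1}(u)=\min\Big\{H_0(u),\ \min_{(u,c)\in E}\big(w(u,c)+\max\{\rho'(c),H_i(c)\}\big)\Big\},$$
$$\lambda(y,\xi)=\min_{a<j}\{w(P_a)+H_n(v_a)\}.$$
Each walk in $B_j$ is some $P_a$ followed by steps with keys below $\kappa(P_j)$. Removing cycles from those steps increases no key, so $n$ steps suffice. Unfolding the recursion shows that $\lambda(y,\xi)<L$ if and only if some $Q\in B_j$ ends at $y$ and satisfies $w(Q)+\xi<L$.

With $\xi=-\infty$, this tests whether $y\in R_j$. With $\xi=L-C-1$, it tests whether $B_j$ reaches $y$ with weight at most $C$. The absence of spoilers is therefore a polynomial-size list of inequalities $L\le\lambda(y,\xi)$. The size condition says that $L$ is at most the $(b+1)$st smallest of the values $\lambda(y,-\infty)$ for $y\notin P$, if there are that many. A sorting network computes this value.

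Introduce a variable for each gate, and require it to be at most the result of the gate's operation on its input variables. These requirements are max-atoms. If $X$ is the variable of an output gate, then $L\le X$ splits into the max-atoms $\theta_i+\phi_i(x,v_j)+w(P_j)\le X$. All gates are monotone, so $\theta$ fits $S$ exactly when it extends to a solution of the system.

Finally, add a variable $\theta_0$ and the constraints $\theta_i\le\theta_0$. Binary search over the range in Lemma 3 finds the largest feasible value of each $\theta_i-\theta_0$. These values form the scaled vector $\theta(S)$.

**Reduction from games.** Take max-atoms $y_v\le\max\{y_u,y_{u'}\}+c$ on $m$ variables. We may assume $v\notin\{u,u'\}$. Indeed, if $v\in\{u,u'\}$, the atom is vacuous for $c\ge0$. For $c<0$ we delete $y_v$ from the maximum, rejecting if nothing remains.

For each atom put $c'=(m+1)c+1$, and let $G$ be the largest $|c'|$. Take $|Z|=4$. For each atom and each $z\in Z$, build an instance with:

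- the path $s\to v\to z\to t$, with weights $G,G,0$;
- the edge $s\to u$, with weight $G+c'$;
- zero-weight edges from $u$ to $u'$ (if $u\ne u'$) and from $u'$ to all of $Z\setminus\{z\}$.

If $y$ is a solution, set $\rho=(m+1)y$ on the variables and give $Z$ and $t$ very small values. Then $v$ is selected before $u'$, and the overhead is at most $1$.

Conversely, suppose that $\rho$ has overhead at most $kb=3$ on all instances. Then $\rho(v)\le\max\{\rho(u),\rho(u')\}+c'$ for every atom. Otherwise, when $z$ is last in $Z$, the search would expand $u'$ and the other three vertices of $Z$.

Keep a maximizing term in each of these inequalities. Around any simple cycle of the resulting difference constraints, we have $0\le\sum c'\le(m+1)\sum c+m$, and hence $\sum c\ge0$. The difference constraints with the original constants thus have an integer solution, which satisfies the atoms. Running the learner on the uniform distribution over the list, as in Section 4, decides the system. ∎

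Recent preprints announce quasi-polynomial [21] and even strongly polynomial [27] algorithms for mean-payoff games. By Theorem 6, these give quasi-polynomial and polynomial-time learners, respectively, for binary weights on explicit graphs. None of our theorems depends on those preprints.

## 6 Conclusion and discussion

Max-plus heuristics for A\* and GBFS can be learned efficiently from an optimal number of solved instances. The learned heuristic loses a factor of at most the path length in overhead, and this loss is essentially unavoidable in polynomial time. The reason learning is tractable is that the heuristics returning a given path are closed under maximum.

The result has limitations. Assumption 1 asks one heuristic to meet the budget on almost every example, and we give no efficient guarantee when it fails on a constant fraction. Our main bound counts distinct expansions, with only a pseudo-polynomial bound on re-expansions. The class does not include general neural networks, and Theorem 5(b) shows that linear models are already hard.

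Two questions seem worth pursuing. The first is whether a learner can avoid the factor $k$ by producing a different search procedure, which our lower bounds do not exclude. The second is which natural graph families allow learning without target paths when optimal paths are not unique.

## Appendix A: Parent pointers

The implementation in [24] stores a parent at each vertex and traces these pointers back from $t$. It makes the same selections as the algorithm in Section 2.2. The next lemma shows that it also returns the same path.

**Lemma 6.** When A\* selects the walk $P=v_0,\dots,v_k$ ending at $t$, every $v_m$ still stores $P_m$.

*Proof.* Otherwise, some earlier selected walk $Q$ offers some $v_m$ a weight below $w(P_m)$. Let $P_a$ be the longest common prefix of $Q$ and $P$. Since weights are nonnegative, $a<m$. By Theorem 1 and its proof, no basin contains a spoiler and every iteration is on track. Thus (∗) gives $Q\in B_i$, where $i$ maximizes $\kappa(P_i)$ over $a<i\le k$.

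If $i\le m$, then $Q$ is an $i$-spoiler. If $i>m$, then for $m\le j<i$ we have
$$\kappa(Qv_m\cdots v_j)\le\kappa(P_j)<\kappa(P_i).$$
So $Qv_m\cdots v_{i-1}$ belongs to $B_i$, and it offers $v_i$ a weight below $w(P_i)$. Both cases give a contradiction. ∎

## Appendix B: Proof of Theorem 5

For (a)–(c), take a betweenness instance. Choose $Z$ of polynomial size, large enough that $|Z|-1\ge n^{1-\gamma}$. By Lemma 5, any violated gadget constraint causes overhead at least $n^{1-\gamma}$ when $z$ is last in $Z$. For each triple $(u,v,u')$, include the gadget saying that $v$ is not last. The three parts differ in how they enforce that $v$ is not first.

**(a)** Include the "not first" gadget. Both of its $s$–$t$ paths have three edges. If a betweenness order exists, a regular table extending it has overhead at most $1$. If none exists, every table violates a constraint.

**(b)** Give each vertex $v$ its own parameter $\theta_v$. For each element $v$, add a vertex $\bar v$ with $\rho(\bar v)=-\theta_v$. Break ties among the new vertices in reverse order, so that $\bar u\prec\bar v$ exactly when $v\prec u$. Include the gadget saying that $\bar v$ is not last among $\bar v,\bar u,\bar u'$.

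A betweenness order gives a regular table: set $\theta_v$ to five times the rank of $v$, and give $t$, $Z$, and $o$ sufficiently small, well-separated values. If no such order exists, every $\theta$ violates a constraint.

**(c)** Add vertices $h$ and $r$. Include the gadgets for $h\prec r$ and for $v\prec r$ for every element $v$. All gadgets included so far are trees, so Lemma 5 holds for them without reopening.

Put $R=5n$ and $L=R+2$. For each triple and each $z\in Z$, add an instance with:

- the path $s\to r\to z\to t$, with weights $2,1,1$;
- unit edges from $s$ to $v,u,u'$, from $v$ to $h$, and from $h$ to all of $Z\setminus\{z\}$;
- edges of weight $L$ from $u$ and $u'$ to $h$.

Suppose that a betweenness order exists. Extend it to a regular table with values in $[0,R]$, with $\rho(t)=0$ and $r$ last. Then reset $\rho(h)=-L-1$. The earlier gadgets still have overhead at most $1$.

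In a new instance, $u$ or $u'$ is expanded right after $s$. This gives $g_h+\rho(h)=0$, so $h$ is expanded next, with $g_h=L+1$, and is never reopened. Its children have $g+\rho\ge R+4$, which exceeds the values of $r$, $z$, and $t$. The overhead is at most $4$.

Suppose that no betweenness order exists, and take a table that violates no earlier gadget constraint. Then $v$ is first in some triple. In the corresponding instances, $v$ is expanded right after $s$, so $g_h=g_r=2$. Since $h\prec r$, the vertex $h$ is expanded before $r$, and all vertices of $Z$ receive $g$-value $3$. When $z$ is last in $Z$, the overhead is at least $|Z|-1$.

**(d)** We encode a formula by AND/OR precedence constraints, in the spirit of [13]. Take a monotone formula on $m$ variables in which every gate has two distinct inputs. Let $\mathrm{Opt}\in[m]$ be the least number of true variables that satisfy it. Use a vertex for each variable and gate, and a further vertex $r$. Include $m$ copies of each of these constraints:

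- $r$ precedes the output gate;
- an AND gate precedes each of its inputs;
- an OR gate is not last among itself and its inputs.

Also include one copy of $y\prec r$ for every variable $y$.

Every table violates at least $\mathrm{Opt}$ constraints, counted with multiplicity. This is clear if it violates a repeated one. Otherwise, set the variables that follow $r$ to true. By induction, every gate that follows $r$ is true, including the output. Hence at least $\mathrm{Opt}$ variables follow $r$.

Conversely, take an optimal assignment. From last to first, list the true variables, the true gates in topological order, $r$, the false variables, and the false gates in topological order. A regular table with this order violates exactly $\mathrm{Opt}$ constraints.

Let $K=|Z|$ be one more than the number of constraints. By Lemma 5, every table has total overhead at least
$$\mathrm{Opt}\cdot K(K-1)/2\ge \mathrm{Opt}\cdot K^2/4.$$
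No instance has overhead above $K+1$. The regular table therefore has total overhead at most
$$\mathrm{Opt}\cdot K(K+1)+(K-1)K\le2\,\mathrm{Opt}\cdot K^2.$$
The least average overhead thus determines $\mathrm{Opt}$ within a factor of $8$. Since $n$ is polynomial in the formula size, the hardness of monotone satisfying assignment, applied with $\gamma/2$, proves the claim. ∎
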